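# Online Optimization with Predictions and Arbitrary Switching Costs: Optimal Rates and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Qu and Li proved that, with $\alpha$-strongly convex stage costs and a quadratic switching cost, dynamic regret decays exponentially in the prediction window $W$. We determine exactly which symmetric Lipschitz switching costs $d$ have this property, without assuming that $d$ is convex or smooth. The answer depends on $h=d+\frac\alpha8\|\cdot\|^2$. The minimax regret decays exponentially if and only if $h$ is strongly convex and smooth, and we find the exact exponent. For every other convex $h$, the decay is subexponential but at least as fast as $1/W^2$, and a single modulus of $h$ gives matching power laws. For nonconvex $h$, the rate is $\Theta(1/W)$. A receding horizon controller attains these rates. For nonsmooth convex switching costs, such as norms and powers of the Euclidean norm, $W$ gradient evaluations per stage suffice for the optimal rate.**

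## I. Introduction

In online optimization with switching costs, a decision maker chooses $x_t\in X$ at stages $t=1,\dots,T$ and pays $f_t(x_t)+d(x_t-x_{t-1})$. With a prediction window $W$, the costs up to $f_{t+W-1}$ are known when $x_t$ is chosen.

Li, Qu and Li [1] treated $d(u)=\frac\beta2\|u\|^2$ with $\alpha$-strongly convex, $l$-smooth stage costs. Their main theorem bounds the dynamic regret by $O((1-Q_f^{-1/2})^WL_T)$, where $Q_f=(l+4\beta)/\alpha$ and $L_T$ is the path length of the stage minimizers. They also proved a lower bound $\Omega(\rho^{2W}L_T)$, where $\rho=\frac{\sqrt Q-1}{\sqrt Q+1}$ and $Q=1+4\beta/\alpha$. Later work has followed two lines.

*Exponential rates:* The triple momentum method improves the exponent for unconstrained problems [2]. Exponential bounds are also known for convex smooth switching costs [3], [4]. These bounds do not identify the optimal exponent, and they leave open whether convexity or smoothness of $d$ is necessary.

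*General switching costs:* Fixed horizon methods give $O(1/W)$ bounds for norm-type switching costs [5], [6]. Lin, Goel and Wierman [7] obtain a competitive ratio $1+O(1/W)$ under general growth conditions, using randomization in the nonconvex case. Their conditions are sufficient ones and do not determine the rate for a given $d$.

*Contribution of this paper:* We extend the theorem of [1] to a classification of all symmetric Lipschitz switching costs (Theorem 4). With $h=d+\frac\alpha8\|\cdot\|^2$, there are three regimes.

| Property of $h$ | Dependence of minimax regret on $W$ |
|---|---|
| Strongly convex and smooth | $\rho^{2W+o(W)}$, with $\rho<1$ given by (3) |
| Convex, but not as above | Subexponential and $O(W^{-2})$; power laws given by (4) |
| Not convex | $\Theta(1/W)$ |

Thus smoothness of $d$ is necessary for exponential decay, while convexity is not. The threshold for negative curvature of $d$ is exactly $-\alpha/4$. Moreover, no switching cost has a rate strictly between $1/W$ and $1/W^2$.

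The lower bounds hold for each individual $d$. The upper bounds allow constraints and need neither smoothness nor bounded gradients of $f_t$. For quadratic $d$, the upper bound is $O(\rho^{2W}L_T)$, which matches the lower bound of [1]. We also give a gradient algorithm for nonsmooth convex $d$ that stays within the computational budget of [1].

### A. Notations

The norm $\|\cdot\|$ is Euclidean, $\Pi_X$ is projection onto $X$, and $\Delta z_i=z_i-z_{i-1}$. A function is smooth if its gradient is Lipschitz. The letter $c$ denotes a positive constant that may change from line to line. It may depend on $d$, $X$, $\alpha$ and the fixed parameters of the statement at hand, but never on $W$, $T$, $L_T$ or the sequence of stage costs.

## II. Problem Formulation

Let $X\subset\mathbb R^n$ be compact and convex, with nonempty interior and diameter $D$. Put $U=X-X$. The switching cost $d:U\to[0,\infty)$ is $K$-Lipschitz, with $d(0)=0$ and $d\not\equiv0$. Given $x_0\in X$, the total cost is

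$$C(x)=\sum_{t=1}^T\big(f_t(x_t)+d(\Delta x_t)\big).\tag{1}$$

The stage costs belong to $\mathcal F(\alpha)$, the class of continuous $\alpha$-strongly convex functions on $X$. The class $\mathcal F(\alpha,l,G)$ of [1] consists of those whose gradients are $l$-Lipschitz and bounded by $G$.

The function $h(u)=d(u)+\frac\alpha8\|u\|^2$ arises from the parallelogram law:

$$\tfrac\alpha4\|x\|^2+\tfrac\alpha4\|y\|^2+d(x-y)=h(x-y)+\tfrac\alpha8\|x+y\|^2.\tag{2}$$

Define

$$Q=\min\Big\{q\ge1:\ h-\tfrac{\alpha}{8q}\|\cdot\|^2\text{ and }\tfrac{\alpha q}{8}\|\cdot\|^2-h\text{ are convex on }U\Big\},\qquad\rho=\frac{\sqrt Q-1}{\sqrt Q+1}.\tag{3}$$

If no such $q$ exists, put $Q=\infty$ and $\rho=1$. Our assumptions on $d$ imply $Q>1$. For $d=\frac\beta2\|\cdot\|^2$ we recover $Q=1+4\beta/\alpha$.

When $h$ is convex, let $\partial h(u)$ be the convex hull of the limits of gradients at interior points tending to $u$. Its elements are subgradients of norm at most $K+\alpha D/4$, and in $\operatorname{int}U$ it is the usual subdifferential. For $V\subset U$ and $\tau\ge1$, define

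$$\Phi_V(\tau)=\sup\Big\{\frac{\|\pi+\frac\alpha4\delta\|^2}{\alpha\tau^2}-\langle\pi,\delta\rangle\Big\}\ \ge0.\tag{4}$$

The supremum is over $\delta=u-u'$ and $\pi=p-p'$, where $u,u'\in V$, $p\in\partial h(u)$ and $p'\in\partial h(u')$. Since $\langle\pi,\delta\rangle\ge0$, every such pair satisfies

$$\|\pi\|^2+\tfrac{\alpha^2}{16}\|\delta\|^2\le\alpha\tau^2\big(\langle\pi,\delta\rangle+\Phi_V(\tau)\big).\tag{5}$$

The following lemma is proved in Appendix A.

**Lemma 1.** *If $h$ is convex, then $\Phi_U(\tau)\le(2K+\alpha D)^2/(\alpha\tau^2)$. If $Q<\infty$, then $\Phi_U(\tau_Q)=0$ for $\tau_Q=\frac{Q+1}{2\sqrt Q}$, and $\frac{\tau_Q-1}{\tau_Q+1}=\rho^2$.*

We return to the next two examples in Section VII.

**Example 1.** *(Saturating ramp costs.)* The cost $d(u)=\frac\beta2\log(1+u^2)$ is nearly quadratic for small adjustments and has economies of scale for large ones. It is smooth but not convex.

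**Example 2.** *(Wear and transaction costs.)* Norms, and the powers $\beta\|u\|^q$ with $1<q<2$, are convex but not smooth.

### A. Performance Metrics

As in [1], an online algorithm $\mathcal A$ is deterministic, and its action at stage $t$ depends on the stage costs only through $f_1,\dots,f_{\min(T,t+W-1)}$. Let $x^*$ minimize (1). Let $\theta_t$ minimize $f_t$ on $X$, and put $\theta_0=x_0$. For $0<L_T\le DT$, the dynamic regret is

$$\operatorname{Reg}(\mathcal A,L_T)=\sup\Big\{C(x^{\mathcal A})-C(x^*):\ f_t\in\mathcal F(\alpha),\ \sum_t\|\Delta\theta_t\|\le L_T\Big\}.$$

The choice $L_T=DT$ places no restriction on the minimizers. We measure the value of predictions by

$$r(W)=\sup_{T,L_T}\inf_{\mathcal A}\frac{\operatorname{Reg}(\mathcal A,L_T)}{L_T},\qquad\bar r(W)=\sup_T\inf_{\mathcal A}\frac{\operatorname{Reg}(\mathcal A,DT)}{DT}\le r(W).$$

The competitive ratio is the supremum of $C(x^{\mathcal A})/C(x^*)$.

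## III. Classic Approaches

### A. Receding Horizon Gradient Methods

One gradient iteration on (1) passes information only between adjacent stages. It was observed in [1] that $W$ offline iterations can therefore be run online, and [2], [3] use the same device. These algorithms inherit their rates from an offline method, and they require $d$ to be smooth.

### B. Receding Horizon Control and Its Variants

Receding horizon control optimizes over the window and plays the first action. Committed horizon control [6] follows each plan for several stages and averages overlapping plans. The methods of [4], [7] fix the endpoint of each plan at a stage minimizer. We use commitment and the fixed endpoint together, without averaging. Our contribution for this controller is its analysis.

## IV. Online Algorithms

### A. Committed Receding Horizon Control

**Algorithm 1** (CRHC, with commitment $1\le B<W$). For $s=0,B,2B,\dots$:

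1. If $s+W\ge T$, solve the remaining problem exactly, play its solution, and stop.
2. Otherwise, minimize $\sum_{i=1}^W\big(f_{s+i}(a_i)+d(\Delta a_i)\big)$ over $a_i\in X$, subject to $a_0=x_s$ and $a_W=\theta_{s+W}$.
3. Play $x_{s+i}=a_i$ for $i=1,\dots,B$.

The plan is made at stage $s+1$, when $f_{s+W}$ is available. The algorithm does not use the values of $\alpha$, $Q$ or $L_T$.

### B. Receding Horizon Smoothed Gradient

Call a convex $d$ *$m$-smoothable* if there is a constant $A$ with the following property. For each $\tau\ge2$, some convex $d_\tau$ has an $\alpha\tau^2$-Lipschitz gradient and satisfies $|d_\tau-d|\le A\tau^{-m}$ on $U$. Every convex $d$ is 2-smoothable, because the Moreau envelope

$$d_\tau(u)=\min_{u'\in U}\big\{d(u')+\tfrac{\alpha\tau^2}2\|u-u'\|^2\big\}$$

has error at most $K^2/(2\alpha\tau^2)$.

*1) Offline method:* We use homotopy smoothing [8]. Let $f_t\in\mathcal F(\alpha,l,G)$, and let $C_j$ be (1) with $d_{2^j}$ in place of $d$. It is $\alpha$-strongly convex, and its gradient has Lipschitz constant at most $l_j=l+4^{j+1}\alpha$. Put $N_j=\lceil(2^{m+3}l_j/\alpha)^{1/2}\rceil$, and let $J\ge0$ be the largest integer with $N_1+\dots+N_J\le W$.

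**Algorithm 2** (RHSG). Start from $x=(x_0,\dots,x_0)$. In each phase $j=1,\dots,J$, set $z=x$ and perform, for $k=1,\dots,N_j$,

$$y\leftarrow x+\tfrac2{k+1}(z-x),\qquad z\leftarrow\Pi_{X^T}\big(z-\tfrac k{2l_j}\nabla C_j(y)\big),\qquad x\leftarrow x+\tfrac2{k+1}(z-x).$$

*2) Online implementation:* We use the schedule of [1]. Number the iterations $1,2,\dots$ across all phases. At time $s$, perform iteration $k$ on coordinate $s+W-k$, in increasing order of $k$, skipping coordinates outside $1,\dots,T$. The work for times $s\le0$ is done at the start.

Updating coordinate $t$ requires $f_t$ and the previous iterates at $t-1$, $t$ and $t+1$, all of which are then available. Coordinate $t$ is finished by time $t$, and each time step uses at most $W$ gradients of stage costs.

## V. Performance Guarantee

### A. Dynamic Regret

**Theorem 1.** *CRHC satisfies the following bounds.*

*(a) If $Q<\infty$, $W\ge2$ and $B=1$, then $\operatorname{Reg}(\mathrm{CRHC},L_T)\le c\,\rho^{2W}L_T$.*

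*(b) Suppose that $h$ is convex and $\Phi_U(\tau)\le A\tau^{-m}$ for all $\tau\ge1$, where $m\ge2$. If $W\ge3$ and $B=\lfloor W/3\rfloor$, then $\operatorname{Reg}(\mathrm{CRHC},L_T)\le c\,T/W^m$.*

*(c) For every $d$, if $W\ge3$ and $B=\lfloor W/3\rfloor$, then $\operatorname{Reg}(\mathrm{CRHC},L_T)\le c\,T/W$.*

*If $d$ is $C^2$ near the origin, then (b) and (c) hold with $L_T$ in place of $T$.*

By Lemma 1, part (b) applies to every convex $h$ with $m=2$. The condition at the origin cannot simply be dropped (Remark 1 in Appendix D).

The proof compares each plan with the clairvoyant continuation and shows that the energy of their difference decays away from the end of the window. This is a discrete relative of Toupin's energy proof of Saint-Venant's principle [9]. We first set up the comparison.

Subtract constants so that $f_t(\theta_t)=0$. Then $f_t(x)\ge\frac\alpha2\|x-\theta_t\|^2$. Let $\mathcal S$ be the set of planning times with $s+W<T$, so $|\mathcal S|\le T/B$.

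Fix $s\in\mathcal S$. Let $a$ be the plan, let $b_0=x_s,b_1,\dots,b_{T-s}$ be an optimal continuation with all costs known, and put $w_i=a_i-b_i$. Let $\varepsilon_s$ be the least cost of a continuation starting with $a_1,\dots,a_B$, minus the cost of $b$.

**Lemma 2.** *The output $x$ of CRHC satisfies $C(x)-C(x^*)=\sum_{s\in\mathcal S}\varepsilon_s$ and*

$$\sum_t\|x_t-\theta_t\|^2+\sum_t\|x^*_t-\theta_t\|^2\le\frac4\alpha\sum_td(\Delta\theta_t).\tag{6}$$

*Moreover, for $B<i\le W$,*

$$\varepsilon_s\le d(\Delta b_i-w_{i-1})+d(\Delta a_i+w_{i-1})-d(\Delta a_i)-d(\Delta b_i).\tag{7}$$

*Proof.* The first claim follows by telescoping the optimal cost-to-go.

Consider the trajectory formed by the actions already played, then the rest of the latest plan, then the points $\theta_t$. Initially it is $\theta$. It is feasible for the next planning problem, so replanning never increases its cost. Hence $C(x^*)\le C(x)\le C(\theta)$, which gives (6).

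For (7), exchange the tails of $a$ and $b$ at index $i$. The continuation $(a_0,\dots,a_{i-1},b_i,\dots)$ costs at least $\varepsilon_s$ more than $b$. The plan $(b_0,\dots,b_{i-1},a_i,\dots,a_W)$ costs at least as much as $a$. The two excess costs add up to the right side of (7). □

Now suppose that $h$ is convex. Let $g_i=f_{s+i}-\frac\alpha2\|\cdot\|^2$ on $X$, and $g_i=+\infty$ elsewhere. By (2), the cost of a path $z_0,\dots,z_W$ with fixed endpoints equals, up to a constant,

$$\sum_{i=1}^{W-1}g_i(z_i)+\sum_{i=1}^W\Big(h(\Delta z_i)+\tfrac\alpha8\|z_i+z_{i-1}\|^2\Big).\tag{8}$$

Both $a$ and $b$ minimize this convex function for their own endpoints. Hence, for each $z\in\{a,b\}$, there are $\gamma^z_i\in\partial g_i(z_i)$ and $p^z_i\in\partial h(\Delta z_i)$ with

$$\gamma_i^z+p^z_i-p^z_{i+1}+\tfrac\alpha4(z_{i-1}+2z_i+z_{i+1})=0,\qquad1\le i<W.\tag{9}$$

To justify (9), note that choosing all free points in $\operatorname{int}X$ puts all increments in $\operatorname{int}U$, so the subdifferential sum rule applies. At the boundary of $U$, a subgradient of $h$ is an element of our $\partial h(\Delta z_i)$ plus a normal vector $\nu$ of $U$ [10, Theorem 25.6]. Such a $\nu$ is normal to $X$ at $z_i$, and $-\nu$ is normal to $X$ at $z_{i-1}$. It can therefore be absorbed into $\gamma^z_i$ and $\gamma^z_{i-1}$.

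Write $\delta_i=\Delta w_i$, $\sigma_i=w_i+w_{i-1}$ and $\pi_i=p^a_i-p^b_i$. Define the nonnegative quantities

$$e_i=\langle\pi_i,\delta_i\rangle+\tfrac\alpha4\|\sigma_i\|^2,\qquad n_i=\langle\gamma_i^a-\gamma_i^b,w_i\rangle,\qquad F_i=\sum_{j\le i}e_j+\sum_{j<i}n_j.$$

**Lemma 3.** *We have $F_i=\langle\pi_i+\frac\alpha4\sigma_i,w_i\rangle$. If $\Delta a_i,\Delta b_i\in V$, then for every $\tau\ge1$,*

$$F_{i-1}\le\frac{\tau-1}{\tau+1}F_i+\Phi_V(\tau).\tag{10}$$

*Proof.* Let $\tilde F_i=\langle\pi_i+\frac\alpha4\sigma_i,w_i\rangle$. Then $\tilde F_i-e_i=\langle\pi_i-\frac\alpha4\sigma_i,w_{i-1}\rangle$. Since $w_0=0$, we have $\tilde F_1=e_1$. Subtracting the two versions of (9) and pairing with $w_i$ gives $\tilde F_{i+1}-e_{i+1}=\tilde F_i+n_i$. Thus $\tilde F_i=F_i$.

Adding the expressions for $F_i$ and $F_i-e_i$ gives

$$2F_i-e_i=\langle\pi_i+\tfrac\alpha4\delta_i,\sigma_i\rangle\le\frac{\|\pi_i+\frac\alpha4\delta_i\|^2}{\alpha\tau}+\frac{\alpha\tau}4\|\sigma_i\|^2\le\tau\big(e_i+\Phi_V(\tau)\big).$$

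Together with $F_{i-1}\le F_i-e_i$, this proves (10). □

When $d$ is not smooth, the abrupt exchange in (7) is too expensive. A gradual exchange gives the next lemma, proved in Appendix B.

**Lemma 4.** *If $h$ is convex and $2B\le W$, then $\varepsilon_s\le6F_{2B}+6B\,\Phi_U(B)$.*

The last lemma, proved in Appendix C, converts bounds in $T$ into bounds in $L_T$. It does not need convexity of $h$.

**Lemma 5.** *Let $d$ be $C^2$ near the origin, let $B=\lfloor W/3\rfloor$, and put*

$$H_s=\sum_{i=0}^W\big(\|a_i-\theta_{s+i}\|^2+\|b_i-\theta_{s+i}\|^2\big)+\sum_{i=1}^W\|\Delta\theta_{s+i}\|^2.$$

*Then $\sum_{s\in\mathcal S}H_s\le cL_T$.*

*Proof of Theorem 1:* (a) Since $\nabla d$ is Lipschitz, the right side of (7) is at most $\langle\nabla d(\Delta a_i)-\nabla d(\Delta b_i),w_{i-1}\rangle+c\|w_{i-1}\|^2$. Strong convexity of $h$ gives $e_i\ge\frac\alpha{2Q}(\|w_i\|^2+\|w_{i-1}\|^2)$. With Lemmas 1 and 3, we obtain

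$$\varepsilon_s\le ce_i\le cF_i\quad\text{and}\quad F_{i-1}\le\rho^2F_i,\qquad B<i\le W.\tag{11}$$

The formula for $F_W$ gives $F_W\le c\sqrt{e_W}\,\|w_W\|\le c\sqrt{F_W}\,\|w_W\|$. Starting from $i=2$ in (11), we conclude that

$$\varepsilon_s\le c\rho^{2W}\|b_W-\theta_{s+W}\|^2.$$

The cost of a continuation is $(\alpha/Q)$-strongly convex, by (3) and the inequality $\sum\|\Delta z_i\|^2\le4\sum\|z_i\|^2$ for $z_0=0$. Moving the starting point from $x_s^*$ to $x_s$ adds a function of the first action whose Lipschitz constant is at most $c\|x_s-x_s^*\|$. Therefore $\|b_W-x^*_{s+W}\|\le c\|x_s-x^*_s\|$. By (6),

$$\sum_s\|b_W-\theta_{s+W}\|^2\le c\sum_td(\Delta\theta_t)\le cL_T,$$

which proves (a).

(b) For $1\le j<W$, put $k=j+m$ and apply (10) with $\tau=2k/m-1\ge k/m$. Since $\frac{\tau-1}{\tau+1}=1-m/k\le(1-1/k)^m$, we get

$$k^mF_{W-j}\le(k-1)^mF_{W-j+1}+Am^m.$$

Hence $(j+m)^mF_{W-j}\le m^m(F_W+Aj)$. The formula in Lemma 3 shows that $F_W\le c$. Taking $j=W-2B\ge W/3$ and applying Lemma 4 gives

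$$\varepsilon_s\le cW^{1-m}.\tag{12}$$

Now sum over $\mathcal S$.

(c) Inequality (7) gives $\varepsilon_s\le2KD$. Sum over $\mathcal S$.

It remains to replace $T$ by $L_T$. Suppose that $d$ is $C^2$ near its minimum at the origin. Then $d(u)\le c\|u\|^2$ on $U$. We also have

$$\sum_{i=1}^W\big(\|\Delta a_i\|^2+\|\Delta b_i\|^2\big)\le6H_s,\qquad\sum_{i=0}^W\|w_i\|^2\le2H_s.\tag{13}$$

Averaging (7) over $i$ gives $\varepsilon_s\le cH_s/W$. With Lemma 5, this settles (c).

For (b), it suffices to show that $\varepsilon_s\le cW^{-m}H_s$. Since $\nabla^2h(0)\succeq\frac\alpha4I$, there is a ball $V$ of radius $r_0$ about $0$ such that $h$ is strongly convex and smooth on $2V$. Call $i$ *regular* if $\Delta a_i,\Delta b_i\in V$. Because $d$ is Lipschitz on $U$ and smooth on $2V$,

$$d(u')\le d(u)+\langle\nabla d(u),u'-u\rangle+c\|u'-u\|^2\qquad(u\in V,\ u'\in U).$$

The proof of (11) therefore applies at regular indices, with a constant $\rho_0\in(0,1)$ in place of $\rho$.

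If $H_s\ge r_0^2W/36$, the desired bound follows from (12). Otherwise, (13) shows that fewer than $W/6$ indices are irregular, so at least $W/2$ indices in $(B,W]$ are regular. Use the first inequality of (11) at the first of them, and the second inequality at the others. Since $F_i$ is nondecreasing, this gives $\varepsilon_s\le c\rho_0^{W-2}F_W$. Finally, $\|p\|\le c\|u\|$ for $p\in\partial h(u)$, so $F_W\le cH_s$ by (13). □

**Theorem 2.** *If $d$ is convex and $m$-smoothable, and $f_t\in\mathcal F(\alpha,l,G)$, then the output of RHSG satisfies $C(x)-C(x^*)\le c\,T/W^m$.*

*Proof.* Each phase is the accelerated gradient method of [11, Section 3.3]. After $N_j$ steps, its error on $C_j$ is at most $2l_j/N_j^2$ times the squared initial distance to the minimizer. By strong convexity, the phase multiplies the error on $C_j$ by at most $4l_j/(\alpha N_j^2)\le2^{-m-1}$.

Let $E_j$ be the error on $C$ after phase $j$. Since $|C_j-C|\le AT2^{-mj}$,

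$$E_j\le3AT2^{-mj}+2^{-m-1}E_{j-1}.$$

Thus $2^{mJ}E_J\le6AT+E_0\le(6A+GD)T$. Since $N_j\le c2^j$, the maximality of $J$ gives $W\le c2^J$. □

### B. Upper Bound on Competitive Ratio

As in [1], a positive lower bound on the stage costs turns regret bounds into competitive ratios.

**Corollary 1.** *If all stage costs are at least $f_{\min}>0$, the competitive ratios of CRHC in cases (a), (b) and (c) are at most $1+c\rho^{2W}$, $1+cW^{-m}$ and $1+c/W$, respectively.*

*Proof.* Take $L_T=DT$ and use $C(x^*)\ge f_{\min}T$. □

## VI. Lower Bound

This section assumes symmetry: $X=-X$, $x_0=0$ and $d(-u)=d(u)$.

**Theorem 3.** *In each case below there is a constant $W_0$ such that the bound holds for every online algorithm $\mathcal A$ whenever $W\ge W_0$ and $W_0DW\le L_T\le DT$.*

*(a) If $h$ is convex and $0<\rho'<\rho$, then $\operatorname{Reg}(\mathcal A,L_T)\ge c\,(\rho')^{2W}L_T$. This includes the case $\rho=1$.*

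*(b) If $h$ is convex and $V\subset\operatorname{int}U$ is compact and convex, then $\operatorname{Reg}(\mathcal A,L_T)\ge\Phi_V(46W)\,L_T/(4D)$.*

*(c) If $h$ is not convex, then $\operatorname{Reg}(\mathcal A,L_T)\ge c\,L_T/W$.*

The proof is in Appendix D, and all its stage costs are quadratic. For any $l>\alpha$ and sufficiently large $G$, they can be taken in $\mathcal F(\alpha,l,G)$. The one exception is (a) when $h$ is differentiable but not smooth, where we do not bound their Hessians from above.

Theorems 1 and 3, together with Lemma 1, give our main result.

**Theorem 4.** *Under the symmetry assumption, exactly one of the following holds.*

1. *$Q<\infty$. Then $\bar r(W)=O(\rho^{2W})$ and $\lim_{W\to\infty}\bar r(W)^{1/W}=\rho^2<1$.*
2. *$h$ is convex and $Q=\infty$. Then $\bar r(W)=O(W^{-2})$ and $\lim_{W\to\infty}\bar r(W)^{1/W}=1$. If, in addition, $\Phi_U(\tau)=O(\tau^{-m})$ and $\Phi_V(\tau)=\Omega(\tau^{-m})$ for some compact convex $V\subset\operatorname{int}U$, then $\bar r(W)=\Theta(W^{-m})$.*
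3. *$h$ is not convex. Then $\bar r(W)=\Theta(1/W)$.*

*The same statements hold for $r(W)$ in case 1, and in all three cases if $d$ is $C^2$ near the origin.*

To interpret case 1, suppose that the extreme eigenvalues of $\nabla^2d$ over $U$ are $-\gamma$ and $\beta$, with $0\le\gamma<\alpha/4$. Then

$$Q=\max\Big\{\frac{\alpha+4\beta}{\alpha},\ \frac{\alpha}{\alpha-4\gamma}\Big\}.$$

The usual bound on the offline condition number is $(l+4\beta)/(\alpha-4\gamma)$, which is at least the product of these two ratios. The window needed online depends only on the larger ratio, and not on $l$.

## VII. A Case Study: Nonconvex and Nonsmooth Ramp Costs

In Example 1, take $X=[-1,1]$. Then $d''(u)=\beta(1-u^2)/(1+u^2)^2$ has range $[-\beta/8,\beta]$ on $U$, and all three regimes occur.

| Parameter | Rate $r(W)$ |
|---|---|
| $\beta<2\alpha$ | $\rho^{2W+o(W)}$, with $Q=\max\{1+4\beta/\alpha,\ 2\alpha/(2\alpha-\beta)\}$ |
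| $\beta=2\alpha$ | $\Theta(W^{-4})$ |
| $\beta>2\alpha$ | $\Theta(W^{-1})$ |

Only the middle row needs a calculation. There, $h''(u)=\frac\beta8(u^2-3)^2/(1+u^2)^2$. Hence $|\pi|=O(|\delta|)$ and $\pi\delta=\Omega(\delta^4)$, which gives $\Phi_U(\tau)=O(\tau^{-4})$. The points $\sqrt3\pm\eta/\tau$, for a small constant $\eta$, give the matching lower bound.

For Example 2, first let $d$ be any even convex cost with a kink in $\operatorname{int}U$, such as a norm. Taking $\delta=0$ at the kink in (4) gives $\bar r(W)=\Theta(W^{-2})$. RHSG attains this rate on $\mathcal F(\alpha,l,G)$.

Next let $d(u)=\beta\|u\|^q$ with $1<q<2$. Write $\pi=g+\frac\alpha4\delta$, where $g$ is the difference of gradients of $d$. Uniform convexity of the conjugate power gives $\langle g,\delta\rangle\ge c\|g\|^{q/(q-1)}$. Thus, for $\tau^2\ge2$,

$$\Phi_U(\tau)\le\sup_{y\ge0}\Big\{\frac{2y^2}{\alpha\tau^2}-cy^{q/(q-1)}\Big\}=O\big(\tau^{-2q/(2-q)}\big).$$

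Opposite points of norm $\eta\tau^{-2/(2-q)}$, for small $\eta$, give the matching lower bound. Hence $\bar r(W)=\Theta(W^{-2q/(2-q)})$.

RHSG attains this rate as well. On the ball $\|u\|\le R$, replace $d$ by $\beta\big(\frac q2R^{q-2}\|u\|^2+(1-\frac q2)R^q\big)$, where $\beta qR^{q-2}=\alpha\tau^2$. The result is convex, has an $\alpha\tau^2$-Lipschitz gradient, and differs from $d$ by at most $\beta R^q=O(\tau^{-2q/(2-q)})$.

## VIII. Conclusion

We have characterized the symmetric switching costs for which predictions reduce regret exponentially, and found the optimal exponent for each of them. For the remaining costs, convexity of $d+\frac\alpha8\|\cdot\|^2$ separates the rate $O(1/W^2)$ from the rate $\Theta(1/W)$.

Three limitations remain. The exact exponent is attained by an algorithm that solves its window problems exactly. In the middle regime, we determine the order of the regret only under the power-law condition of Theorem 4. The lower bound for nonconvex $h$ is proved only for deterministic algorithms.

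## Appendix

### A. Proof of Lemma 1

The first claim follows from $\|\pi\|\le2K+\alpha D/2$ and $\|\delta\|\le2D$.

Let $Q<\infty$. If $h$ is $C^2$, then $\pi=M\delta$, where $M$ is the average Hessian along the segment from $u'$ to $u$. This matrix is symmetric, with spectrum in $[\frac\alpha{4Q},\frac{\alpha Q}4]$. Hence

$$\big\langle\pi-\tfrac\alpha{4Q}\delta,\ \tfrac{\alpha Q}4\delta-\pi\big\rangle\ge0.$$

For general $h$, this follows by mollification in $\operatorname{int}U$ and by continuity of $\nabla h$ up to the boundary. Rearranging gives

$$\|\pi+\tfrac\alpha4\delta\|^2\le\tfrac\alpha4(Q+2+Q^{-1})\langle\pi,\delta\rangle=\alpha\tau_Q^2\langle\pi,\delta\rangle.$$

The identity for $\rho^2$ follows by substitution. □

### B. Proof of Lemma 4

Let $\lambda_i=\min\{1,\,2-i/B\}$ and $z_i=b_i+\lambda_iw_i$ for $i\le2B$, and let $z_i=b_i$ afterwards. This continuation starts with $a_1,\dots,a_B$, so its excess cost over $b$ bounds $\varepsilon_s$.

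Expand each term of (8) about $b$, using the subgradients in (9). The linear terms cancel, and only the Bregman remainders are left. By convexity, the remainder of $g_i$ is at most its value at $a_i$, which is at most $n_i$. For $i\le B$, the remainder of the $i$th term in the second sum of (8) is at most $e_i$. For $B<i\le2B$, we show that it is at most $6E$, where $E=e_i+\Phi_U(B)$. Summing then proves the lemma.

Put $\bar\lambda=(\lambda_i+\lambda_{i-1})/2\in(0,1)$, $\bar u=\Delta b_i+\bar\lambda\delta_i$ and $\zeta=-\sigma_i/(2B)$. Then $\Delta z_i=\bar u+\zeta$. By the definition of $e_i$ and by (5),

$$\alpha\|\sigma_i\|^2\le4E,\qquad\alpha\|\delta_i\|^2\le16B^2E,\qquad\alpha B^2\|\zeta\|^2\le E.$$

The remainder of the quadratic term is therefore $\frac\alpha8\|\bar\lambda\sigma_i-\delta_i/(2B)\|^2\le2E$.

Choose $\bar p\in\partial h(\bar u)$ and $p\in\partial h(\bar u+\zeta)$. The remainder of $h$ at $\bar u$ is at most $\langle\pi_i,\delta_i\rangle\le E$. Its remainder at $\bar u+\zeta$ is then at most

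$$E+\langle\bar p-p^b_i,\zeta\rangle+\langle p-\bar p,\zeta\rangle.$$

Monotonicity along the segment from $\Delta b_i$ to $\Delta a_i$ gives $\langle\bar p-p_i^b,\bar\lambda\delta_i\rangle\le\langle\pi_i,\delta_i\rangle$. By (5), $\|\bar p-p_i^b\|^2\le\alpha B^2E$, so the middle term is at most $E$.

By (5) again, the last term $y=\langle p-\bar p,\zeta\rangle$ satisfies $y^2\le\alpha B^2(y+E)\|\zeta\|^2\le E(y+E)$. Hence $y\le2E$, and the total is at most $6E$. □

### C. Proof of Lemma 5

Choose $\kappa$ with $d(u)\le\kappa\|u\|^2$ on $U$. Put

$$Y_i=\|x_s-\theta_s\|^2+\sum_{j=1}^i\|\Delta\theta_{s+j}\|^2,$$

with $\Delta\theta_t=0$ for $t>T$. Following the minimizers for $i$ stages from $x_s$ costs at most $2\kappa Y_i$. In particular, the plan $a$ costs at most $2\kappa Y_W$.

For $b$ we use the hole-filling argument of elliptic regularity theory. Let $P_i$ be the cost of the first $\min(i,T-s)$ stages of $b$. Replacing these actions by the stage minimizers cannot improve $b$. For $i<T-s$, this gives $P_i\le2\kappa Y_i+d(b_{i+1}-\theta_{s+i})$. Since $\frac\alpha2\|b_{i+1}-\theta_{s+i+1}\|^2\le P_{i+1}-P_i$, we obtain

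$$P_i\le2\kappa Y_{i+1}+\tfrac{4\kappa}\alpha(P_{i+1}-P_i).$$

This also holds for $i\ge T-s$. With $\lambda=4\kappa/(\alpha+4\kappa)<1$, it implies $P_i\le cY_{i+1}+\lambda P_{i+1}$. Iterating,

$$H_s\le c(Y_W+P_W)\le c\sum_{k\ge0}\lambda^kY_{W+k+1}.$$

By (6), $\sum_{s\in\mathcal S}Y_i\le(c+\lceil i/B\rceil)\sum_t\|\Delta\theta_t\|^2$. The lemma follows because $W\le5B$ and $\sum_t\|\Delta\theta_t\|^2\le DL_T$. □

### D. Proof of Theorem 3

Parts (a) and (b) hide random signs beyond the window, as in [1]. To reach the curvature of $h$ at a chosen point $u$, we make a reference trajectory oscillate between $u/2$ and $-u/2$. Note that $U=2X$.

Let $h$ be convex. Call $p$ an *$\epsilon$-subgradient* at $u$ if $h(u')\ge h(u)+\langle p,u'-u\rangle-\epsilon$ for all $u'\in U$. An *episode* of length $N>W$ consists of:

- points $y_i^\pm=\bar y_i\pm v_i\in X$ for $0\le i\le N$, with $v_0=0$;
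- $\epsilon_i$-subgradients $p_i^\pm$ at $\Delta y_i^\pm$ for $1\le i\le N$, of norm at most $K+\alpha D/4$.

Write $q_i^\pm=p_i^\pm-\frac\alpha4\Delta y_i^\pm=\bar q_i\pm\hat q_i$. We require symmetric matrices $M_i\succeq\alpha I$ with

$$\hat q_{i+1}-\hat q_i=M_iv_i,\qquad1\le i<N.\tag{14}$$

The *gain* of the episode is

$$\Gamma=\frac\alpha8\sum_{i=1}^{N-W}\|v_i+v_{i-1}\|^2-\sum_{i=1}^N\epsilon_i.$$

**Lemma 6.** *If $\Gamma\ge0$ and $D(N+4)\le L_T\le DT$, then every online algorithm has $\operatorname{Reg}(\mathcal A,L_T)\ge\frac{\Gamma L_T}{2D(N+4)}$.*

*Proof.* Draw a uniform sign $\xi$. Extend the episode to stages $-1,\dots,N+1$ by setting $y_{-1}=y_{N+1}=0$. Define $q_0$ and $q_{N+1}^\xi$ from elements of $\partial h$, with $q_0$ independent of $\xi$. Consecutive episodes are joined by zero increments. On these we take $q=0$, which is valid because $0\in\partial h(0)$.

Let $f_i$ be quadratic, with Hessian $M_i$ for $1\le i<N$ and $\alpha I$ otherwise, and with $f_i(0)=0$. Prescribe $\nabla f_i(y_i^\xi)=q^\xi_{i+1}-q^\xi_i$, except that $\nabla f_0(y_0)=\bar q_1-q_0$. By (14), $f_i$ does not depend on $\xi$ for $i<N$. Hence the algorithm's actions at stages $i\le N-W$ do not depend on $\xi$.

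Concatenate $k=\lfloor L_T/(D(N+4))\rfloor$ copies with independent signs. Afterwards take $f_t=\frac\alpha2\|\cdot\|^2$, $y_t=0$ and $q_t=0$. The path length is at most $D(k(N+3)+1)\le L_T$.

With $w=x^{\mathcal A}-y$, we have

$$d(\Delta x^{\mathcal A}_t)\ge d(\Delta y_t)+\langle q_t,\Delta w_t\rangle-\tfrac\alpha8\|\Delta w_t\|^2-\epsilon_t.$$

Add the strong convexity inequalities for the $f_t$ and sum by parts. The only surviving linear terms are $-\xi\langle\hat q_1,w_0\rangle$, one at stage $0$ of each episode, and they have mean zero. The parallelogram law then gives

$$\mathbb E[C(x^{\mathcal A})-C(y)]\ge\frac\alpha8\sum_t\mathbb E\|w_t+w_{t-1}\|^2-k\sum_{i=1}^N\epsilon_i.$$

Within an episode, $\mathbb E\|w_i+w_{i-1}\|^2\ge\|v_i+v_{i-1}\|^2$ for $1\le i\le N-W$. The right side is therefore at least $k\Gamma$. Since $C(x^*)\le C(y)$, some choice of signs gives the claim. □

If $M_i\preceq lI$ for all $i$, these stage costs lie in $\mathcal F(\alpha,l,2K+2lD)$.

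We use Alexandrov's theorem in the following form [12, Theorem 14.25]. At almost every $u\in\operatorname{int}U$, there is a symmetric matrix $\nabla^2h(u)$ such that every $p\in\partial h(u+z)$ equals $\nabla h(u)+\nabla^2h(u)z+o(\|z\|)$. We call such a $u$ an *Alexandrov point*.

Every episode below has $\bar y_i=(-1)^iu/2$ for $i\ge1$, where $u\in\operatorname{int}U$. A *plain start* means $\bar y_0=u/2$. A *soft start* means $\bar y_0=-u/2-u_0$, so that $\Delta\bar y_1=u_0$. Here $u_0$ is an Alexandrov point close enough to $0$ that $\bar y_0\in X$. One choice of $u_0$ serves all $u$ in a compact subset of $\operatorname{int}U$.

*Proof of (b):* Choose $u',u''\in V$ and subgradients $p',p''$ attaining $\Phi_V(46W)$. Let $\delta,\pi$ be their differences and $u,p$ their midpoints.

Every point of $[p',p'']$ is a $\langle\pi,\delta\rangle$-subgradient at every point of $[u',u'']$. Indeed, the least admissible $\epsilon$ for a vector $\tilde p$ at a point $\tilde u$ is $h(\tilde u)+h^*(\tilde p)-\langle\tilde p,\tilde u\rangle$, where $h^*$ is the conjugate. This is convex in each argument separately, and is at most $\langle\pi,\delta\rangle$ at the four corners. By symmetry, the same holds for the negated segments.

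Take $N=4W$ and $M_i=\alpha I$. With $\hat p_i=(p_i^+-p_i^-)/2$, condition (14) becomes

$$\hat p_{i+1}-\hat p_i=\tfrac\alpha4(v_{i+1}+2v_i+v_{i-1}).$$

We give two episodes satisfying it.

The first has a plain start, $v_i=(-1)^i\frac i{4N}\delta$ and $p_i^\pm=(-1)^ip$. Both $2y_i^\pm$ and $\Delta y_i^\pm$ lie in $(-1)^i[u',u'']$, and $\|v_i+v_{i-1}\|=\|\delta\|/(4N)$. Thus

$$\Gamma\ge N\Big(\frac{\|\frac\alpha4\delta\|^2}{16\alpha N^2}-\langle\pi,\delta\rangle\Big).$$

The second has a soft start and $v_i=v:=\pi/(2\alpha N)$ for $i\ge1$. Take $p_1^\pm=\nabla h(u_0)$, and $p_i^\pm=(-1)^ip\pm(i-\frac54)\alpha v$ for $i\ge2$. The latter vectors lie in $(-1)^i[p',p'']$. For large $W$, all points $y_i^\pm$ lie in $X$, and $\epsilon_1\le c\|v\|^2\le\frac{\alpha N}8\|v\|^2$. Since $N-W-1\ge N/2$,

$$\Gamma\ge\frac{\alpha N}4\|v\|^2-\epsilon_1-N\langle\pi,\delta\rangle\ge N\Big(\frac{\|\pi\|^2}{32\alpha N^2}-\langle\pi,\delta\rangle\Big).$$

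Now $\|\pi+\frac\alpha4\delta\|^2\le4\max\{\|\pi\|^2,\|\frac\alpha4\delta\|^2\}$ and $128N^2\le(46W)^2$. One of the two episodes therefore has $\Gamma\ge N\Phi_V(46W)$. Apply Lemma 6. □

**Remark 1.** For $d(u)=\beta|u|$ on the line, use the second episode with $u'=u''=0$ and $p'=-p''=\beta$. Its stage minimizers vanish for $2\le i<N$. Each copy thus uses path length at most $7D$ and has gain $\Omega(1/W)$. Hence $r(W)=\Omega(1/W)$, although $\bar r(W)=\Theta(1/W^2)$.

*Proof of (a):* We take $N=W+1$ and exact subgradients, so $\Gamma=\frac\alpha8\|v_1\|^2$. There are two cases.

*Case 1: $h$ is smooth.* Bounds on $\nabla^2h$ that hold almost everywhere then imply the corresponding convexity statements in (3). Since $\rho'<\rho$, the Hessian at some Alexandrov point $u$ has a unit eigenvector $v$ whose eigenvalue $\lambda\ge0$ satisfies

$$|\omega_0|>\rho',\qquad\text{where }\omega_0=\frac{\sqrt{4\lambda/\alpha}-1}{\sqrt{4\lambda/\alpha}+1}.$$

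Put $\mu=\lambda-\alpha/4\ne0$, and fix $l>\alpha$. For $\alpha'\in(\alpha,l)$, the equation $\mu(\omega+\omega^{-1}-2)=\alpha'$ has a real root with $0<|\omega|<1$. This root tends to $\omega_0$ as $\alpha'\downarrow\alpha$. Fix $\alpha'$ so that $|\omega|>\rho'$.

Use a plain start and $v_i=\eta|\omega|^N(\omega^{-i}-\omega^i)v$. Then $\|v_i\|\le\eta$. For $1\le i<N$, we have $\|v_{i\pm1}\|\le c\|v_i\|$ and $\mu(v_{i+1}-2v_i+v_{i-1})=\alpha'v_i$.

The Hessians at $u$ and $-u$ agree, so $\hat q_i=\mu\Delta v_i+o(\|\Delta v_i\|)$. Consequently,

$$\hat q_{i+1}-\hat q_i=\alpha'v_i+o(\|v_i\|)\qquad\text{as }\eta\to0,$$

uniformly in $i$ and $N$. Any vector $z$ is the image of $v_i$ under a symmetric matrix of norm $\|z\|/\|v_i\|$, namely a multiple of a reflection or of the identity. For a small $\eta$ independent of $W$, condition (14) therefore holds with $\alpha I\preceq M_i\preceq lI$.

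The gain is $c|\omega|^{2W}$. Since $|\omega|^{2W}/W\ge c(\rho')^{2W}$, Lemma 6 gives the claim.

*Case 2: $h$ is not smooth.* If $h$ has a kink at some $u\in\operatorname{int}U$, part (b) with $V=\{u\}$ gives regret $\Omega(L_T/W^2)$, which suffices. So assume that $h$ is $C^1$ in $\operatorname{int}U$.

Fix $\chi\in(1,1/\rho')$ and $\beta_0>\alpha\chi/(\chi-1)^2$. The function $h-(\beta_0+\frac\alpha4)\|\cdot\|^2$ is not concave. Along some segment in $\operatorname{int}U$, its difference from its chord therefore has an interior minimum, at a point $u$. If $v$ is a unit vector along the segment, then for small $t\ge0$,

$$h(u+tv)+h(u-tv)-2h(u)\ge(2\beta_0+\tfrac\alpha2)t^2.$$

By convexity of $h$, it follows that

$$\phi(t):=\tfrac12\langle\nabla d(u+tv)-\nabla d(u-tv),v\rangle\ge\beta_0t.$$

The function $\phi$ is continuous, vanishes at $0$, and is unchanged if $u$ is replaced by $-u$.

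Use a soft start, and put $\eta_i=\eta\chi^{i-N}$ for a small constant $\eta$. For $i\ge2$, choose $t_i\in(0,\eta_i/\beta_0]$ with $\phi(t_i)=\eta_i$. Let $t_1=c_1\eta_1$, and put $v_i=(t_1+\dots+t_i)v$. Because $u_0$ is an Alexandrov point, a small enough constant $c_1\le1/\beta_0$ ensures $\|\hat q_1\|\le\eta_1$. Then

$$\langle\hat q_{i+1}-\hat q_i,v\rangle\ge(\chi-1)\eta_i>\frac{\alpha\chi\eta_i}{\beta_0(\chi-1)}\ge\alpha\|v_i\|.$$

Thus $z_i=\hat q_{i+1}-\hat q_i-\alpha v_i$ satisfies $\langle z_i,v_i\rangle>0$, and (14) holds with $M_i=\alpha I+z_iz_i^\top/\langle z_i,v_i\rangle$. The gain is $c\chi^{-2W}$, and Lemma 6 gives the claim. □

*Proof of (c):* We construct stage costs with two separated families of optimal oscillations. We then penalize the family that the algorithm is following, as in the lower bound for metrical task systems [13].

We use one fact twice. Let $\varphi$ be lower semicontinuous on a compact convex set, and suppose it exceeds its convex envelope at an interior point $\bar u$. If $p$ is a subgradient of the envelope there, then $\bar u$ is a convex combination of minimizers of $\varphi-\langle p,\cdot\rangle$, but is not itself a minimizer. This holds because the infimum defining the envelope is attained, by Carathéodory's theorem and compactness.

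Fix $l>\alpha$. Choose $\alpha'\in(\alpha,l]$ so that $d+\frac{\alpha'}8\|\cdot\|^2$ is still not convex. By the fact above, some function $d+\frac{\alpha'}8\|\cdot\|^2-\langle p_0,\cdot\rangle$ has two distinct minimizers. Let $v$ be a unit vector along their difference, and let $\varphi(t)$ be the minimum of this function over $\{u\in U:\langle v,u\rangle=t\}$.

The function $\varphi$ is lower semicontinuous and has two distinct minimizers. Hence $\varphi(t)-\frac{\alpha'-\alpha}8t^2$ exceeds its convex envelope at their midpoint $\bar t$. Put $M=\alpha'I-(\alpha'-\alpha)vv^\top$, so $\alpha I\preceq M\preceq lI$. Applying the fact again gives a vector $p$ and a number $\psi_0$ such that

$$\Psi(u)=d(u)+\tfrac18u^\top Mu-\langle p,u\rangle-\psi_0\ge0\quad\text{on }U,$$

and $\Psi$ has zeros on both sides of the hyperplane $\langle v,u\rangle=\bar t$ but none on it.

For $z,z'\in X$, define

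$$\ell(z)=2\langle v,z\rangle-\bar t,\qquad E(z,z')=\Psi(z+z')+\tfrac18(z-z')^\top M(z-z').$$

The function $E$ is continuous and nonnegative. It vanishes only when $z=z'$ and $\Psi(2z)=0$, and then $\ell(z)\ne0$. By compactness, there is $c_0>0$ such that

$$E(z,z')<c_0\quad\Longrightarrow\quad\ell(z)\ell(z')>0\ \text{ and }\ |\ell(z')|\ge c_0.\tag{15}$$

Put $\eta=c_0/(2\max_X|\ell|)$, $k=\lfloor(L_T/D-1)/W\rfloor$ and $z_t=(-1)^tx_t^{\mathcal A}$. For $t\le kW$, let

$$f_t(x)=\tfrac12x^\top Mx-2(-1)^t\langle p,x\rangle+\eta\,\xi_t\,\ell((-1)^tx).$$

Here $\xi_t=\operatorname{sign}\ell(z_{t-W})$ if $W$ divides $t$, and $\xi_t=0$ otherwise. This is well defined because $z_{t-W}$ is chosen before $f_t$ is revealed. For $t>kW$, let $f_t=\frac\alpha2\|\cdot\|^2$. The path length is at most $D(kW+1)\le L_T$.

Since $d$ is even, the cost through stage $kW$ is

$$kW\psi_0+\sum_{t=1}^{kW}\big(E(z_{t-1},z_t)+\eta\xi_t\ell(z_t)\big)+O(1).$$

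Split the sum into $k$ blocks of $W$ stages. If $E\ge c_0$ somewhere in a block, that block contributes at least $c_0/2$. Otherwise, (15) shows that $\ell(z_t)$ keeps the sign it had just before the block, and the block contributes at least $\eta c_0$. The algorithm's cost after stage $kW$ is nonnegative.

Choose $z^+,z^-\in X$ with $\Psi(2z^\pm)=0$ and $\ell(z^+)>0>\ell(z^-)$. For one of them, $\ell(z^\pm)\sum_t\xi_t\le0$. Playing $(-1)^tz^\pm$ through stage $kW$, and $0$ afterwards, then costs at most $kW\psi_0+O(1)$.

The regret is therefore at least $k\min\{c_0/2,\eta c_0\}-O(1)$. This is at least $cL_T/W$ when $L_T\ge W_0DW$ and $W_0$ is large enough. □
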